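# Networks Below a Critical Depth Are No More Robust Than Linear Classifiers – A Converse Theory for Sparse-Modeled Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

For signals with a sparse representation, Romano, Aberdam, Sulam and Elad proved better adversarial guarantees for Basis Pursuit, a network with feedback, than for the forward pass. These are sufficient conditions for two particular architectures, so they leave open whether other weights could make a feed-forward network equally robust. We prove that, below a critical depth, no weights can.

Consider $k$-sparse signals with normalized margin $\gamma$ over a dictionary with a well-spread row space. If $L\log(3LW/k)$ is a small fraction of $\min\{\log(1/\gamma),k\}$, then a piecewise linear network of depth $L$ and width $W$ gains no robustness from sparsity. On linearly separable data, the best robust radius of such a network equals that of the linear classifier exactly, and the optimal attack on the linear classifier transfers to all of them. The bound does not depend on the dimension, so it applies at constant margins.

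In the other direction, $O(\log(1/\gamma))$ iterations of Basis Pursuit come within a constant factor of the best radius of any classifier. For Gaussian dictionaries, this radius exceeds the linear one by an arbitrarily large factor.

## 1 Introduction

Small perturbations fool accurate neural networks [1], and they do so with great regularity. A single gradient step often suffices [2], an attack designed for one network works against others [3], and one perturbation may serve for many images [4]. Goodfellow et al. [2] proposed that networks fail because they behave like linear classifiers. This raises the question of whether such behavior comes from training or is forced by the architecture.

Romano et al. [5] studied robustness under the sparse representation model. There the forward pass is a Layered Thresholding (L-THR) pursuit, and adding feedback loops turns it into Layered Basis Pursuit (L-BP) [6]. Their guarantee for L-THR deteriorates with the contrast between large and small coefficients, while their guarantee for L-BP does not. They concluded that L-BP is more robust, and supported this experimentally. Later work added certificates and generalization bounds for sparse encoders [7]. However, a comparison of sufficient conditions does not exclude a robust feed-forward network with more channels, skip connections or adversarially trained weights.

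This paper supplies the converse. Our main result shows that a network below a critical depth cannot use sparsity to defend itself. Any threat that it withstands on sparse signals can also be withstood on *dense* signals that have the same margin and a smaller norm. For norm-bounded threats, a linear classifier does so. Consequently, on linearly separable data, the optimal attack on the linear classifier fools every such network, with no increase in its size. The weights are arbitrary, so the result covers every training method.

We also locate the critical depth. Up to constants, it is the number of iterations that Basis Pursuit needs, when the dimensions are polynomially related. When they are proportional, the two agree up to a doubly logarithmic factor. Since a linear classifier is already perfectly accurate in these examples, the depth is needed only for robustness.

Section 2 defines the signals, the architectures and the dictionaries. Section 3 shows what feedback achieves. Section 4 contains the main results and their relation to earlier work. Section 5 treats concrete dictionaries, and Section 6 lists open questions. The theorems are proved in the appendices.

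## 2 Background and problem setup

Logarithms are natural. We write $\mathbf v_T$ for the restriction of $\mathbf v$ to an index set $T$, and $\|\mathbf w\|_{(k)}$ for the $\ell_2$ norm of the $k$ largest entries of $\mathbf w$ in absolute value.

### 2.1 Sparse-modeled signals

Let $\mathbf D\in\mathbb R^{n\times m}$ be a dictionary of rank $n$, and let $\mathbf w\in\mathbb R^m$ be nonzero. As in [5], the label of a signal is given by a linear function of its representation. We take the bias to be zero.

**Definition 1.** The model with sparsity $k$ and margin $\gamma>0$ is
$$\mathcal S(k,\gamma)=\{\Gamma\in\mathbb R^m:\ \|\Gamma\|_0\le k,\ \|\Gamma\|_2\le1,\ |\mathbf w^T\Gamma|\ge\gamma\}.$$
The signal $\mathbf X=\mathbf D\Gamma$ has label $y=\operatorname{sign}(\mathbf w^T\Gamma)$. Given a norm on $\mathbb R^n$, the *robust radius* of a classifier $F:\mathbb R^n\to\{\pm1\}$ is
$$\epsilon(F)=\inf\{\|\mathbf E\|:\ F(\mathbf D\Gamma+\mathbf E)\ne y\ \text{ for some }\Gamma\in\mathcal S(k,\gamma)\}.$$

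We call the problem *linearly separable* if $\mathbf w=\mathbf D^T\mathbf a$ for some $\mathbf a$. In that case $\operatorname{sign}(\mathbf a^T\mathbf Y)$ classifies all clean signals correctly. Its radius is at least $\gamma/\|\mathbf a\|_*$, where $\|\cdot\|_*$ is the dual norm. This classifier makes no use of sparsity.

The restricted isometry constant $\delta_s$ is the least $\delta$ such that $\big|\|\mathbf D\mathbf v\|_2^2-\|\mathbf v\|_2^2\big|\le\delta\|\mathbf v\|_2^2$ for all $s$-sparse $\mathbf v$.

### 2.2 Architectures

**Definition 2.** A classifier has *depth $L$ and width $W$* if it can be evaluated in at most $L$ rounds as follows. In each round it observes the signs, in $\{-,0,+\}$, of at most $W$ affine functions of the input, which we call *tests*. The tests may depend arbitrarily on the outcomes of earlier rounds. The output is an arbitrary function of all outcomes.

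This includes every ReLU network with $L-1$ hidden layers of width $W$ and a thresholded output, with any weights and skip connections. Indeed, once the activation pattern of the earlier layers is known, each pre-activation of the next layer is affine in the input. A soft or hard threshold costs two tests, and max-pooling over $p$ entries costs $\binom p2$.

A $K$-layer L-THR thus has depth $K+1$. An L-BP with $T$ iterations per layer has depth $KT+1$. Since $W$ is only an upper bound, we always take $W\ge m$.

### 2.3 Spread dictionaries

Some assumption on $\mathbf D$ is necessary, because one thresholding step solves the pursuit for an orthonormal basis. We assume that every linear filter responds to a constant fraction of the atoms.

**Definition 3.** Let $0<\alpha\le1$. The dictionary is *$\alpha$-spread* if every $\mathbf v$ in its row space has at least $\alpha m$ entries with $|v_j|\ge\alpha\|\mathbf v\|_2/\sqrt m$.

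Suppose that the row space satisfies Kashin's inequality $\|\mathbf v\|_1\ge c\sqrt m\|\mathbf v\|_2$. Then the entries above $c\|\mathbf v\|_2/(2\sqrt m)$ carry $\ell_1$ mass at least $c\sqrt m\|\mathbf v\|_2/2$. By Cauchy–Schwarz, $\mathbf D$ is $(c^2/4)$-spread. Section 5 gives random and explicit examples.

## 3 First steps: what feedback achieves

Let $\mathcal S_\beta$ denote soft thresholding. Unfolding Basis Pursuit gives the recursion
$$\Gamma^0=0,\qquad \Gamma^{t+1}=\mathcal S_{\beta_t}\big(\Gamma^t+\mathbf D^T(\mathbf Y-\mathbf D\Gamma^t)\big).\tag{1}$$
Running $T$ steps and thresholding the score of the last iterate is a ReLU network of depth $T+1$ and width $2m$.

**Theorem 4 (Near-Optimal Robustness of Unfolded BP).** *Suppose that $\delta_{3k}\le\delta$ for some $0<\delta\le1/6$, and that $\gamma\le\|\mathbf w\|_{(k)}$. Let*
$$\epsilon=\frac{\gamma}{20\|\mathbf w\|_{(k)}},\qquad T=\left\lceil\frac{\log(1/\epsilon)}{\log(1/(3\delta))}\right\rceil .$$
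*With suitable thresholds, $T$ steps of (1) give a classifier of $\ell_2$ radius at least $\epsilon$. No classifier has $\ell_2$ radius above $22\epsilon$.*

The proof is the standard analysis of thresholding with a decreasing threshold [8, 9], and we include it as a benchmark. The bounds of [5] involve $\|\mathbf w\|_2$, whereas here only $k$ entries of $\mathbf w$ matter. This is the benefit of sparsity. For orthonormal bases it was observed by Marzi et al. [10].

## 4 Robustness limits for feed-forward networks

### 4.1 Worst-case signals

The following is our main result.

**Theorem 5 (Sparsity Does Not Help Below the Critical Depth).** *For every $\alpha$ there is a constant $C$ with the following property. Suppose that $\mathbf D$ is $\alpha$-spread and $k\le m\le W$. Put*
$$R=\frac{3LW}{k},\qquad B=R^{-CL},$$
*and assume that $k\ge CL\log R$. Let $F$ be any classifier of depth $L$ and width $W$.*

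*Then there is a map $\tilde F:\mathbb R^n\to\{\pm1\}$ such that, for every $\mathbf g\in\mathbb R^m$ with $\|\mathbf g\|_2\le B$ and every $\mathbf E\in\mathbb R^n$, some $\Gamma$ satisfies*

*a) $\|\Gamma\|_0\le k$ and $\|\Gamma\|_2\le1$;*

*b) $\mathbf w^T\Gamma=\mathbf w^T\mathbf g$;*

*c) $F(\mathbf D\Gamma+\mathbf E)=\tilde F(\mathbf D\mathbf g+\mathbf E)$.*

The vector $\mathbf g$ need not be sparse, and both the score and the perturbation are preserved exactly. Hence, if $F$ withstands a set of perturbations on $\mathcal S(k,\gamma)$, then $\tilde F$ withstands the same set on all representations of norm at most $B$ and margin $\gamma$. The set is arbitrary, so it may describe $\ell_p$ attacks, sparse attacks or patches.

Both corollaries below keep the assumptions of Theorem 5.

**Corollary 1 (One attack fools every network).** *Let $\|\mathbf g\|_2\le B$ and $\mathbf w^T\mathbf g\ge\gamma$. Every classifier of depth $L$ and width $W$ misclassifies $\mathbf D\Gamma-y\mathbf D\mathbf g$ for some $\Gamma\in\mathcal S(k,\gamma)$.*

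*Proof.* Apply Theorem 5 to the pairs $(\mathbf g,-\mathbf D\mathbf g)$ and $(-\mathbf g,\mathbf D\mathbf g)$. The two resulting signals have opposite labels, and under attack both receive the answer $\tilde F(0)$. ∎

In particular, if $\mathbf w$ is at distance at least $\gamma/B$ from the row space, we may choose $\mathbf g\in\ker\mathbf D$. Then no such network is correct even on all clean signals.

**Corollary 2 (Collapse to a linear classifier).** *Fix any norm on $\mathbb R^n$.*

*a) Suppose that $\gamma<B\|\mathbf w\|_2$ and that some classifier of depth $L$ and width $W$ has radius $\epsilon>0$. Then a linear classifier has radius at least $\epsilon$ on all $\Gamma$, sparse or not, with $\|\Gamma\|_2\le B$ and $|\mathbf w^T\Gamma|\ge\gamma$.*

*b) Suppose that $\mathbf w=\mathbf D^T\mathbf a$. Let $\mathbf E_{\mathbf a}$ be a shortest vector with $\mathbf a^T\mathbf E_{\mathbf a}=\gamma$, and assume that $\|\mathbf D^+\mathbf E_{\mathbf a}\|_2\le B$. Then*
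$$\max\{\epsilon(F):\ F\text{ has depth }L\text{ and width }W\}=\frac{\gamma}{\|\mathbf a\|_*},$$
*and the linear classifier attains the maximum. For the $\ell_2$ norm, the assumption holds whenever $\gamma/\|\mathbf w\|_2\le B/\operatorname{cond}(\mathbf D)$.*

*Proof.* a) By Corollary 1 and continuity, $\mathbf w^T\mathbf g\le\gamma$ whenever $\|\mathbf g\|_2\le B$ and $\|\mathbf D\mathbf g\|\le\epsilon$. Both constraints hold strictly at the origin, so convex duality gives a vector $\mathbf a$ with
$$\epsilon\|\mathbf a\|_*+B\|\mathbf w-\mathbf D^T\mathbf a\|_2\le\gamma .$$
Since $\gamma<B\|\mathbf w\|_2$, we have $\mathbf a\neq0$. For $\Gamma$ as in the statement and $\|\mathbf E\|<\epsilon$,
$$y\,\mathbf a^T(\mathbf D\Gamma+\mathbf E)\ge\gamma-B\|\mathbf w-\mathbf D^T\mathbf a\|_2-\|\mathbf a\|_*\|\mathbf E\|>0 .$$

b) Apply Corollary 1 with $\mathbf g=\mathbf D^+\mathbf E_{\mathbf a}$, noting that $\|\mathbf E_{\mathbf a}\|=\gamma/\|\mathbf a\|_*$. In the $\ell_2$ case,
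$$\|\mathbf g\|_2\le\frac{\gamma}{\sigma_{\min}(\mathbf D)\|\mathbf a\|_2}\le\operatorname{cond}(\mathbf D)\frac{\gamma}{\|\mathbf w\|_2}.\qquad∎$$

For the $\ell_\infty$ norm we may take $\mathbf E_{\mathbf a}=\gamma\operatorname{sign}(\mathbf a)/\|\mathbf a\|_1$. This is the fast gradient sign attack [2] on the linear classifier. Within this model, therefore, the linearity explanation of [2] and the transfer of attacks observed in [3] both follow from limited depth.

The proof of Theorem 5 builds a sparse background signal of score zero, which we call the *anchor*. It has $L$ amplitude scales, and each scale uses new atoms to fix the outcomes of one more layer. The hard signals are thus multi-scale, in line with the role of contrast in [5].

Keeping every neuron far from its kink would cost a factor of $W$ per layer, and the margin would then have to vanish as the dimension grows. We instead let a few neurons come close, and *freeze* them by requiring all later steps to leave their inputs unchanged. The cost per layer drops to a power of $LW/k$. Finally, a discrepancy argument replaces $\mathbf g$ by a sparse vector that the network cannot tell apart from it near the anchor.

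Several ingredients are borrowed. Fixing a computation one layer at a time goes back to random restrictions [11]. Geometric amplitude scales appear in the measurement lower bound of Do Ba et al. [12]. Freezing nearly tight constraints is the idea behind the walk of Lovett and Meka [13], whose partial coloring lemma we also use. Our use of Šidák's inequality [14] follows Gluskin [15], and sparsification by repeated sign choices is classical [16].

The closest earlier lower bounds are of three kinds.

- **Robustness versus model size.** Nakkiran [17] gave tasks in which accurate classification is simple and robust classification is not. Li et al. [18] constructed linearly separable data that require exponentially large robust networks. In our setting a small robust network exists, and the obstacle is depth.
- **Networks for sparse recovery.** Bamberger et al. [19] ruled out one hidden layer for scale-invariant recovery, and showed that two suffice when the width is unrestricted. Liu et al. [20] bounded the convergence rate of networks of the unfolded thresholding form. Theorem 5 concerns classification, at any depth and with no restriction on the form.
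- **General networks.** Telgarsky [21] separated depths using oscillating functions, which shallow networks cannot even classify accurately. Daniely and Mehalel [22] found small adversarial perturbations for convolutional networks with random weights. Our result holds for all weights.

### 4.2 A fixed data distribution

Like the guarantees of [5], Theorem 5 is a worst-case statement, and the signal that it produces depends on the network. If the margin may shrink with the width, a single distribution works against all networks.

**Theorem 6 (Chance Accuracy Under a Fixed Attack).** *For every $\alpha$ there is a constant $C$ with the following property. Suppose that $\mathbf D$ is $\alpha$-spread, $k\le m\le W$ and $0<\eta<1/2$. Put $A=LW/\eta$. Assume that*

*a) $k\ge CL\log A$; and*

*b) $\gamma\le A^{-CL}\|\mathbf w\|_2$.*

*Then there is a distribution on $\mathcal S(k,\gamma)$ such that*
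$$\Pr\big[F(\mathbf D\Gamma-y\mathbf D\mathbf g)=y\big]\le\tfrac12+\eta$$
*for every $F$ of depth $L$ and width $W$, and every $\mathbf g$ with $\mathbf w^T\mathbf g=\gamma$ and $\|\mathbf g\|_2\le A^{-CL}$.*

In the linearly separable case, such a network may be perfectly accurate on this distribution. Erasing the single feature $\mathbf a^T\mathbf X$ nevertheless reduces it to guessing. In the language of Ilyas et al. [23], the network has to rely on a non-robust feature, because the robust ones are too deep for it to compute.

## 5 Examples

### 5.1 Gaussian dictionaries

**Corollary 3 (The critical depth).** *There are absolute constants $c,C>0$ for which the following holds. Let $\mathbf D$ have independent $\mathcal N(0,1/n)$ entries, with $m\ge2n$. Fix a unit vector $\mathbf a$ and let $\mathbf w=\mathbf D^T\mathbf a$. Suppose that $k\le n$,*
$$\theta:=\sqrt{\frac{k\log(em/k)}{n}}\le c\qquad\text{and}\qquad\gamma\le k/n .$$
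*With probability at least $1-Ce^{-ck}$, the $\ell_2$ radii satisfy:*

*a) the linear classifier has radius at least $\gamma$;*

*b) every classifier of depth $L$ and width $W\ge m$ has radius at most $\gamma$, provided that*
$$L\log(3LW/k)\le c\min\{\log(1/\gamma),k\};$$

*c) unfolded BP, with width $2m$ and depth at most $3\log(1/\gamma)/\log(1/\theta)$, has radius at least $c\gamma/\theta$.*

*Proof.* With the stated probability, the following standard facts hold for absolute constants $c',C'$ [24, 25]:

- $\|\mathbf v\|_1\ge c'\sqrt m\|\mathbf v\|_2$ on the row space, which is a uniformly random subspace of dimension at most $m/2$;
- $\operatorname{cond}(\mathbf D)\le7$ and $\delta_{3k}\le C'\theta$;
- the Gaussian vector $\mathbf w$ satisfies $\|\mathbf w\|_2^2\ge m/(2n)\ge1$ and $\|\mathbf w\|_{(k)}\le C'\theta$.

Part a) is immediate. For small $c$, the condition in b) implies the sparsity assumption of Theorem 5 and gives $7\gamma\le B$, so Corollary 2 applies. Finally, $\|\mathbf w\|_{(k)}\ge\sqrt{k/(2n)}\ge\gamma$, so Theorem 4 with $\delta=C'\theta$ gives c). ∎

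Three regimes are of interest.

*Polynomial dimensions.* Let $m$ and $W\ge2m$ be polynomial in $n$, let $k\le n^{0.99}$, and let $2^{-k}\le\gamma\le n^{-C''}$ for a large constant $C''$. The critical depth is then
$$\Theta\big(\log(1/\gamma)/\log n\big).$$
Across it, the best radius rises from exactly $\gamma$ to at least a constant times $\gamma\sqrt{n/(k\log n)}$.

*Proportional dimensions.* Let $k$, $m$ and $W\ge2m$ be proportional to $n$, and let $\gamma$ be a small constant. The critical depth lies between constant multiples of $\log(1/\gamma)/\log\log(1/\gamma)$ and $\log(1/\gamma)$, for all large $n$. So for every fixed depth, the collapse occurs at a margin that is a fixed fraction of the signal norm.

*Small margins.* For $\gamma=2^{-k}\le k/n$, depth $O(k)$ and width $2m$ are near-optimal. Any improvement on the linear classifier at depth $L$ requires $W\ge\frac{k}{3L}e^{\Omega(k/L)}$.

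### 5.2 Structured dictionaries

For $n$ a power of $4$, the Kerdock construction gives $n/2+1$ mutually unbiased bases of $\mathbb R^n$ [26]. Their union is a tight frame with coherence $1/\sqrt n$, so $\delta_{3k}\le3k/\sqrt n$. For a unit vector $\mathbf h$ and a random atom $\mathbf d$, the second and fourth moments of $\mathbf h^T\mathbf d$ are $1/n$ and $3/(n(n+2))$. By the Paley–Zygmund inequality, the dictionary is $\frac1{12}$-spread. Thus even essentially optimal coherence does not prevent the collapse.

The lower bounds also pass to any model that contains ours. In the multi-layer model of [5], they apply to the effective dictionary $\mathbf D_1\cdots\mathbf D_K$, provided that it is spread and that every $k$-sparse $\Gamma_K$ is admissible. In the convolutional model, they apply to representations supported at one location, provided that the local filters form a spread matrix. Only the neurons that see this patch count toward $W$, and the comparison is with linear classifiers on the patch.

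## 6 Conclusions

On spread dictionaries, the advantage of feedback suggested in [5] cannot be reproduced by a better choice of feed-forward weights. Below the critical depth, no piecewise linear network improves on the linear classifier. Above it, unfolded Basis Pursuit is optimal up to a constant. The margins at which the collapse occurs are exponentially small in the depth, and Theorem 4 shows that this is unavoidable. Our constants are not optimized, and we make no numerical claim about practical networks.

Several questions remain. A factor of $\log\log(1/\gamma)$ separates our bounds in the proportional regime. We do not know whether Theorem 6 has a dimension-free version when the attack may depend on the network. The proofs do not cover smooth activations or attention. For convolutional dictionaries, it remains to obtain the exact collapse for attacks on the whole image.

## Appendix A. Proof of Theorem 4: near-optimal robustness of unfolded BP

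Define
$$e_0=1,\qquad \nu_t=\delta e_t+2\epsilon,\qquad e_{t+1}=3\nu_t,\qquad \beta_t=\nu_t/\sqrt k .$$
Let $\mathbf Y=\mathbf D\Gamma+\mathbf E$ with $\Gamma\in\mathcal S(k,\gamma)$ and $\|\mathbf E\|_2\le\epsilon$, and let $S$ be the support of $\Gamma$. We show by induction that $\|\Gamma^t-\Gamma\|_2\le e_t$ and that $\Gamma^t$ has fewer than $k$ nonzeros outside $S$. Both claims hold at $t=0$.

The argument of the threshold in (1) is $\Gamma+\xi$, where
$$\xi=(\mathbf I-\mathbf D^T\mathbf D)(\Gamma^t-\Gamma)+\mathbf D^T\mathbf E .$$
Since $\Gamma^t-\Gamma$ is $2k$-sparse, every set $J$ of at most $k$ indices satisfies
$$\|\xi_J\|_2\le\delta e_t+\sqrt{1+\delta}\,\epsilon\le\nu_t .$$
Hence fewer than $k$ entries of $\xi$ exceed $\beta_t$ in absolute value. The new error has norm at most $\nu_t$ outside $S$, and at most $\nu_t+\sqrt k\beta_t=2\nu_t$ on $S$. This completes the induction.

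As $3\delta\le1/2$, we get $e_T\le(3\delta)^T+12\epsilon\le13\epsilon$. The final error is $2k$-sparse, so it changes the score by at most $13\sqrt2\,\epsilon\|\mathbf w\|_{(k)}<\gamma$. The label is therefore correct.

For the upper bound, let $J$ index the $k$ largest entries of $\mathbf w$. The vectors $\pm\gamma\mathbf w_J/\|\mathbf w_J\|_2^2$ lie in $\mathcal S(k,\gamma)$ and have opposite labels. Both signals can be moved to the origin by perturbations of norm at most $\sqrt{1+\delta}\,\gamma/\|\mathbf w\|_{(k)}\le22\epsilon$. ∎

## Appendix B. Proof of Theorem 5: sparsity does not help below the critical depth

Let $V$ be the row space of $\mathbf D$, and let $U=V+\operatorname{span}(\mathbf w)$. Implied constants depend only on $\alpha$.

### B.1 Sampling the atoms

The first lemma shows that a few random coordinates see every vector of a low-dimensional subspace of $U$. The vector $\mathbf w$ need not be spread, and a fixed set $P$ compensates for this.

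**Lemma 1.** *Let $1\le r\le m$ and $\kappa=\alpha^{3/2}r/(17m)$. There is a set $P$ of $r$ indices with the following property. Let $U'\subseteq U$ have dimension at most $d$, where $1\le d\le m$, and let $S$ be a uniformly random set of $r$ indices. With probability at least $1-(em/d)^{2d}e^{-\alpha r/16}$,*
$$\|\mathbf v_{P\cup S}\|_2\ge\kappa\|\mathbf v\|_2\qquad\text{for all }\mathbf v\in U'.\tag{2}$$

*Proof.* Let $Q(\mathbf v)$ be $\sqrt m$ times the $\lceil\alpha m/2\rceil$-th largest absolute entry of $\mathbf v$. We first find $P$ such that
$$\|\mathbf v\|_2\le\sqrt{m/r}\,\Big(\|\mathbf v_P\|_2+\frac8\alpha Q(\mathbf v)\Big)\qquad\text{for all }\mathbf v\in U.\tag{3}$$
Let $\mathbf v^*$ minimize $Q$ on the unit sphere of $U$, and put $Q^*=Q(\mathbf v^*)$. If $Q^*\ge\alpha/2$, any $P$ works.

Otherwise $\mathbf v^*\notin V$, so each $\mathbf v\in U$ has the form $\mathbf u+t\mathbf v^*$ with $\mathbf u\in V$. Fewer than $\alpha m/2$ entries of $\mathbf v$ exceed $Q(\mathbf v)/\sqrt m$ in absolute value, and likewise for $\mathbf v^*$. Among the at least $\alpha m$ large entries of $\mathbf u$, one lies outside both exceptional sets. Therefore
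$$\alpha\|\mathbf u\|_2\le Q(\mathbf v)+|t|Q^*\le Q(\mathbf v)+(\|\mathbf v\|_2+\|\mathbf u\|_2)Q^*\le2Q(\mathbf v)+\frac\alpha2\|\mathbf u\|_2 ,$$
which gives $\|\mathbf u\|_2\le4Q(\mathbf v)/\alpha$. Let $P$ index the $r$ largest absolute entries of $\mathbf v^*$. Then $|t|\sqrt{r/m}\le\|\mathbf v_P\|_2+\|\mathbf u\|_2$. Together with $\|\mathbf v\|_2\le\|\mathbf u\|_2+|t|$, this proves (3).

The sets $\{j:v_j\ge1\}$, for $\mathbf v\in U'$, have VC dimension at most $d$. By the Sauer–Shelah lemma and scaling, there are at most $(em/d)^{2d}$ sets of the form
$$\{j:|v_j|\ge Q(\mathbf v)/\sqrt m\},\qquad \mathbf v\in U',\ Q(\mathbf v)>0 .$$
Each has at least $\alpha m/2$ elements. By the Chernoff bound for sampling without replacement [27], $S$ meets a given one in at least $\alpha r/4$ indices, except with probability $e^{-\alpha r/16}$.

If this happens for all of these sets, then $Q(\mathbf v)\le2\sqrt{m/(\alpha r)}\,\|\mathbf v_S\|_2$ throughout $U'$. Substituting in (3) gives (2). ∎

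### B.2 Parameters

For a small constant $c=c(\alpha)<1$, set
$$r=\Big\lfloor\frac k{4L}\Big\rfloor,\qquad b=\Big\lceil\frac{cr}{L\log R}\Big\rceil,\qquad d=2+\frac{cr}{\log R}.$$
Each round will use $r$ new atoms and freeze fewer than $b$ tests. The assumptions of the theorem give
$$r\ge\frac C8\log R,\qquad L\le R,\qquad \frac mr\le\frac Wr\le3R,\qquad \frac md\le\frac Wb\le\frac{3R^3}{c},$$
as well as $b\le2+L(b-1)\le d$. It follows that
$$\log\left[\binom Wb\Big(\frac{em}d\Big)^{2d}\right]\le3d\log\frac{3eR^3}{c}\le3\Big(6+\log\frac1c\Big)(2\log R+cr).$$
Choose $c$ small and then $C$ large, so that
$$d\le\frac r{32}\qquad\text{and}\qquad\binom Wb\Big(\frac{em}d\Big)^{2d}e^{-\alpha r/16}<1.\tag{4}$$
Both inequalities remain true if $C$ is increased later.

### B.3 The anchor

**Lemma 2.** *For every classifier $F$ of depth $L$ and width $W$, there exist*

- *a vector $\mathbf Z$ with $\|\mathbf Z\|_0\le(L+1)r$, $\|\mathbf Z\|_2\le1/2$ and $\mathbf w^T\mathbf Z=0$,*
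- *a subspace $H$ containing $\mathbf w$, of dimension at most $r/32$,*
- *a set $\mathcal U$ of at most $LW$ unit vectors, and a number $\sigma\ge R^{-O(L)}/\sqrt r$,*

*such that $F(\mathbf D(\mathbf Z+\mathbf x))=F(\mathbf D\mathbf Z)$ whenever $\mathbf x\perp H$ and $|\mathbf u^T\mathbf x|\le\sigma$ for all $\mathbf u\in\mathcal U$.*

*Proof.* For $\ell=0,\dots,L$ we construct $\mathbf Z_\ell$, a subspace $H_\ell\subseteq U$ of dimension at most $1+\ell(b-1)$, a set $\mathcal U_\ell$ of at most $\ell W$ unit vectors, and $\sigma_\ell>0$. Write
$$K_\ell=\{\mathbf x\perp H_\ell:\ |\mathbf u^T\mathbf x|\le\sigma_\ell\text{ for all }\mathbf u\in\mathcal U_\ell\}.$$
The invariant is that the outcomes of the first $\ell$ rounds are constant on $\mathbf D(\mathbf Z_\ell+K_\ell)$. Start with
$$\mathbf Z_0=0,\qquad H_0=\operatorname{span}(\mathbf w),\qquad\mathcal U_0=\emptyset,\qquad\sigma_0=\frac1{8\sqrt r}.$$

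Suppose that the invariant holds for some $\ell<L$. The tests of the next round are then fixed on this set. As functions of the representation they have the form
$$\varphi_i(\mathbf x)=\mathbf v_i^T\mathbf x+c_i,\qquad\mathbf v_i\in V,\quad i=1,\dots,W,$$
where we add constant tests if there are fewer than $W$.

*Step 1: choosing the support.* For a set $I$ of $b$ tests, the space $H_\ell+\operatorname{span}\{\mathbf v_i:i\in I\}$ has dimension at most $2+L(b-1)\le d$. By Lemma 1 and (4), there is one set $S$ for which (2) holds on all these spaces.

Put $T=P\cup S$. Let $\mathbf G$ be a standard Gaussian vector in the space of vectors supported on $T$ and orthogonal to $H_\ell$. Define
$$\tau=\sqrt{2\log(2LW/b)},\qquad s=\frac{\sigma_\ell}{2\tau},\qquad\Delta=\frac{s\kappa b}{e^4W},\qquad\mathbf Z'=\mathbf Z_\ell+s\mathbf G .$$

*Step 2: preserving the earlier outcomes.* Šidák's inequality [14] states that centered jointly Gaussian variables $X_i$ satisfy
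$$\Pr[\,|X_i|\le\tau\text{ for all }i\,]\ge\prod_i\Pr[\,|X_i|\le\tau\,].$$
Each $\mathbf u^T\mathbf G$ has variance at most one, so
$$\Pr\big[\,|\mathbf u^T\mathbf G|\le\tau\text{ for all }\mathbf u\in\mathcal U_\ell\,\big]\ge\Big(1-\frac b{2LW}\Big)^{LW}\ge e^{-b}.\tag{5}$$
Since $|T|\le2r$, Gaussian concentration also gives
$$\Pr\big[\|\mathbf G\|_2>4\sqrt r\big]\le e^{-3r}\le e^{-3b}.\tag{6}$$

*Step 3: freezing the nearby tests.* Start with $H=H_\ell$ and scan $i=1,\dots,W$ once. If
$$|\varphi_i(\mathbf Z')|<\Delta\operatorname{dist}(\mathbf v_i,H),$$
freeze test $i$ by adding $\mathbf v_i$ to $H$. We claim that
$$\Pr[\text{at least }b\text{ tests are frozen}]\le e^{-3b}.\tag{7}$$

Fix $i_1<\dots<i_b$, and put
$$M_t=H_\ell+\operatorname{span}(\mathbf v_{i_1},\dots,\mathbf v_{i_{t-1}}),\qquad\rho_t=\operatorname{dist}(\mathbf v_{i_t},M_t).$$
These quantities do not depend on $\mathbf G$. If $i_1,\dots,i_b$ are the first $b$ frozen tests, then $\rho_t>0$ and $|\varphi_{i_t}(\mathbf Z')|<\Delta\rho_t$ for every $t$.

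Conditionally on $\mathbf v_{i_1}^T\mathbf G,\dots,\mathbf v_{i_{t-1}}^T\mathbf G$, the variable $\mathbf v_{i_t}^T\mathbf G$ is Gaussian. By (2), its variance is
$$\min_{\mathbf h\in M_t}\|(\mathbf v_{i_t}-\mathbf h)_T\|_2^2\ge\kappa^2\rho_t^2 .$$
The $t$-th inequality therefore has conditional probability at most $\Delta/(s\kappa)$. A union bound over the index sets gives $(eW/b)^b(\Delta/(s\kappa))^b=e^{-3b}$, which proves (7).

*Step 4: the update.* Since $e^{-b}>2e^{-3b}$, some value of $\mathbf G$ lies in the event of (5) and outside the events of (6) and (7). Fix such a value. Let $\mathbf Z_{\ell+1}=\mathbf Z'$, let $H_{\ell+1}$ be the space at the end of the scan, and let $\sigma_{\ell+1}=\Delta/2\le\sigma_\ell/2$.

For each $\mathbf v_i\notin H_{\ell+1}$, let $\mathbf u_i$ be its normalized projection onto $H_{\ell+1}^\perp$. Add these vectors to $\mathcal U_\ell$ to form $\mathcal U_{\ell+1}$.

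Let $\mathbf x\in K_{\ell+1}$. Then $s\mathbf G+\mathbf x\in K_\ell$, so the first $\ell$ rounds are unaffected. If $\mathbf v_i\in H_{\ell+1}$, then $\varphi_i(\mathbf Z'+\mathbf x)=\varphi_i(\mathbf Z')$. Otherwise test $i$ was not frozen. Since $H$ only grows during the scan,
$$|\varphi_i(\mathbf Z')|\ge\Delta\operatorname{dist}(\mathbf v_i,H_{\ell+1})>\operatorname{dist}(\mathbf v_i,H_{\ell+1})\,|\mathbf u_i^T\mathbf x|=|\mathbf v_i^T\mathbf x| .$$
In both cases the outcome of test $i$ is constant, so the invariant holds for $\ell+1$.

After $L$ steps, the support of $\mathbf Z_L$ lies in $P$ and $L$ further sets of size $r$. Every increment is orthogonal to $\mathbf w$, and
$$\|\mathbf Z_L\|_2\le\sum_{\ell<L}2\sqrt r\,\sigma_\ell\le\tfrac12 .$$
Finally, $\dim H_L\le d\le r/32$, and $\sigma_{\ell+1}/\sigma_\ell=\kappa b/(4e^4\tau W)\ge R^{-O(1)}$. ∎

### B.4 Replacing a dense vector by a sparse one

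We use the partial coloring lemma of Lovett and Meka [13, Theorem 4] in the following form.

*Let $\mathbf f_j\in\mathbb R^p$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le p/16$. Then there is $\chi\in[-1,1]^p$, with at least $p/2$ entries equal to $\pm1$, such that $|\mathbf f_j^T\chi|\le\lambda_j\|\mathbf f_j\|_2$ for all $j$.*

Their statement gives entries arbitrarily close to $\pm1$, and this form follows by compactness.

**Lemma 3.** *Let $H$ and $\mathcal U$ be as in Lemma 2. For every $\mathbf g\in\mathbb R^m$ there is a $2r$-sparse vector $\mathbf z$ with $\mathbf z-\mathbf g\perp H$ such that*
$$\|\mathbf z\|_2\le R^{O(1)}\|\mathbf g\|_2,\qquad|\mathbf u^T(\mathbf z-\mathbf g)|\le R^{O(1)}\frac{\|\mathbf g\|_2}{\sqrt r}\quad\text{for all }\mathbf u\in\mathcal U .$$

*Proof.* Keep the $r$ largest absolute entries of $\mathbf g$, and call the remainder $\mathbf q$. Then $\|\mathbf q\|_\infty\le\|\mathbf g\|_2/\sqrt r$. Put $\lambda=4\sqrt{\log(32LW/r)}$, and let $\circ$ denote the entrywise product.

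While the support of $\mathbf q$ has size $p>r$, apply the partial coloring lemma on this support. Use the vectors $\mathbf h\circ\mathbf q$ with threshold $0$, for $\mathbf h$ in a basis of $H$. Use the vectors $\mathbf u\circ\mathbf q$ with threshold $\lambda$, for $\mathbf u\in\mathcal U$. The hypothesis holds because
$$\dim H+LWe^{-\lambda^2/16}\le r/16\le p/16 .$$
After changing the sign of $\chi$ if necessary, at least $p/4$ of its entries equal $-1$. Replace $\mathbf q$ by $\mathbf q+\chi\circ\mathbf q$.

This step removes at least a quarter of the support and at most doubles each entry. The change is orthogonal to $H$, and its inner product with any $\mathbf u\in\mathcal U$ is at most $\lambda\|\mathbf q\|_\infty$ in absolute value.

The process stops after $J$ steps, where $2^J\le2(m/r)^3$. Let $\mathbf z$ be the sum of the kept entries and the final $\mathbf q$. Then
$$\|\mathbf z\|_2\le2^J\|\mathbf g\|_2,\qquad|\mathbf u^T(\mathbf z-\mathbf g)|\le\lambda2^J\|\mathbf g\|_2/\sqrt r .$$
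Both $2^J$ and $\lambda$ are at most $R^{O(1)}$. ∎

### B.5 Completing the proof

For each $\mathbf Y\in\mathbb R^n$, the shifted classifier $F(\mathbf Y+\cdot)$ also has depth $L$ and width $W$. Apply Lemma 2 to it, call the anchor $\mathbf Z_{\mathbf Y}$, and define
$$\tilde F(\mathbf Y)=F(\mathbf Y+\mathbf D\mathbf Z_{\mathbf Y}).$$

Given $\mathbf g$ and $\mathbf E$, let $\mathbf Y=\mathbf D\mathbf g+\mathbf E$. Apply Lemma 3 to $\mathbf g$, with the $H$ and $\mathcal U$ that belong to this $\mathbf Y$. For $C$ large enough, $\|\mathbf g\|_2\le R^{-CL}$ implies that $\|\mathbf z\|_2\le1/2$ and that $|\mathbf u^T(\mathbf z-\mathbf g)|\le\sigma$ for all $\mathbf u\in\mathcal U$.

Set $\Gamma=\mathbf Z_{\mathbf Y}+\mathbf z$. It has at most $(L+3)r\le k$ nonzeros and norm at most one, which is a). Since $\mathbf w\in H$ and $\mathbf w^T\mathbf Z_{\mathbf Y}=0$, we have b). Finally, Lemma 2 gives
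$$F(\mathbf D\Gamma+\mathbf E)=F\big(\mathbf Y+\mathbf D(\mathbf Z_{\mathbf Y}+\mathbf z-\mathbf g)\big)=F(\mathbf Y+\mathbf D\mathbf Z_{\mathbf Y})=\tilde F(\mathbf Y),$$
which is c). ∎

## Appendix C. Proof of Theorem 6: chance accuracy under a fixed attack

Let $r=\lfloor k/(4L)\rfloor$, and take $P$ and $\kappa$ from Lemma 1. Define
$$\rho_0=\frac12,\qquad s_\ell=\frac{\rho_{\ell-1}}{8\sqrt r},\qquad\rho_\ell=\frac{s_\ell\kappa}{4A}.$$
Since $r\le m\le W\le A$, we have $\rho_L\ge A^{-O(L)}$.

*The distribution.* Independently for $\ell=1,\dots,L$, draw a uniformly random set $S_\ell$ of $r$ indices. Then draw a standard Gaussian vector $\mathbf G_\ell$ in the space of vectors supported on $P\cup S_\ell$ and orthogonal to $\mathbf w$. Put $\mathbf Z_\ell=\sum_{t\le\ell}s_t\mathbf G_t$. Let $\mathbf Z=\mathbf Z_L$ if $\|\mathbf Z_L\|_2\le1/2$, and $\mathbf Z=0$ otherwise.

Choose $j$ with $|w_j|=\|\mathbf w\|_\infty$, and let $\mathbf z=(\gamma/w_j)\mathbf e_j$. Then $\|\mathbf z\|_2\le\sqrt m\,A^{-CL}\le1/2$. Draw an independent uniform sign $y$, and set
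$$\Gamma=\mathbf Z+y\mathbf z .$$
This vector lies in $\mathcal S(k,\gamma)$ and has label $y$.

*The analysis.* Fix $F$, and let $K_\ell=\{\mathbf x\perp\mathbf w:\|\mathbf x\|_2<\rho_\ell\}$. Say that stage $\ell$ succeeds if $\|\mathbf G_\ell\|_2\le4\sqrt r$ and the outcomes of the first $\ell$ rounds are constant on $\mathbf D(\mathbf Z_\ell+K_\ell)$.

Condition on the earlier stages, and suppose that they succeeded. The tests $\varphi_i(\mathbf x)=\mathbf v_i^T\mathbf x+c_i$ of round $\ell$ are then fixed on $\mathbf Z_{\ell-1}+K_{\ell-1}$. Consider three bad events.

1. Inequality (2) fails on some space $\operatorname{span}(\mathbf w,\mathbf v_i)$. By Lemma 1, this has probability at most $W(em)^4e^{-\alpha r/16}$.
2. $\|\mathbf G_\ell\|_2>4\sqrt r$. This has probability at most $e^{-3r}$.
3. Inequality (2) holds on all these spaces, but $|\varphi_i(\mathbf Z_\ell)|<\rho_\ell\operatorname{dist}(\mathbf v_i,\operatorname{span}\mathbf w)$ for some $i$. Given $S_\ell$, the variable $\varphi_i(\mathbf Z_\ell)$ is Gaussian, with standard deviation at least $s_\ell\kappa$ times this distance. So this event has probability at most $W\rho_\ell/(s_\ell\kappa)=\eta/(4L)$.

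By assumption a), the three probabilities sum to at most $\eta/L$ when $C$ is large. If none of the events occurs, then $\mathbf Z_\ell+K_\ell\subseteq\mathbf Z_{\ell-1}+K_{\ell-1}$, and every $\varphi_i$ has constant sign on the smaller set. Stage $\ell$ then succeeds.

Hence all stages succeed with probability at least $1-\eta$, and this event is independent of $y$. On it, $\|\mathbf Z_L\|_2\le\sum_\ell\rho_{\ell-1}/2\le1/2$, so $\mathbf Z=\mathbf Z_L$. The attacked signal is
$$\mathbf D\Gamma-y\mathbf D\mathbf g=\mathbf D\big(\mathbf Z_L+y(\mathbf z-\mathbf g)\big).$$
Here $\mathbf z-\mathbf g\perp\mathbf w$, and $\|\mathbf z-\mathbf g\|_2\le2\sqrt m\,A^{-CL}<\rho_L$ for large $C$. Thus $F$ gives the same answer for both values of $y$, and its accuracy is at most $1/2+\eta$. ∎

## References

1. C. Szegedy et al. Intriguing properties of neural networks. *ICLR*, 2014.
2. I. Goodfellow, J. Shlens, C. Szegedy. Explaining and harnessing adversarial examples. *ICLR*, 2015.
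3. Y. Liu, X. Chen, C. Liu, D. Song. Delving into transferable adversarial examples and black-box attacks. *ICLR*, 2017.
4. S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard. Universal adversarial perturbations. *CVPR*, 2017.
5. Y. Romano, A. Aberdam, J. Sulam, M. Elad. Adversarial noise attacks of deep learning architectures – stability analysis via sparse-modeled signals. arXiv:1805.11596.
6. V. Papyan, Y. Romano, M. Elad. Convolutional neural networks analyzed via convolutional sparse coding. *JMLR* 18(83), 2017.
7. J. Sulam, R. Muthukumar, R. Arora. Adversarial robustness of supervised sparse coding. arXiv:2010.12088.
8. A. Maleki. Coherence analysis of iterative thresholding algorithms. *Allerton Conference*, 2009.
9. X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.
10. Z. Marzi, S. Gopalakrishnan, U. Madhow, R. Pedarsani. Sparsity-based defense against adversarial attacks on linear classifiers. arXiv:1801.04695.
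11. J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.
12. K. Do Ba, P. Indyk, E. Price, D. Woodruff. Lower bounds for sparse recovery. arXiv:1106.0365.
13. S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. arXiv:1203.5747.
14. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA* 62, 1967.
15. E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sbornik* 64, 1989.
16. M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS* 108, 1990.
17. P. Nakkiran. Adversarial robustness may be at odds with simplicity. arXiv:1901.00532.
18. B. Li, J. Jin, H. Zhong, J. Hopcroft, L. Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. arXiv:2205.13863.
19. S. Bamberger, R. Heckel, F. Krahmer. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836.
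20. J. Liu, X. Chen, Z. Wang, W. Yin. ALISTA: analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.
21. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
22. A. Daniely, I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415.
23. A. Ilyas et al. Adversarial examples are not bugs, they are features. *NeurIPS*, 2019.
24. B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izvestiya* 11, 1977.
25. S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
26. A. R. Calderbank, P. Cameron, W. Kantor, J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.* 75, 1997.
27. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
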